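\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\phi}{\varphi}

\title{On the exact logarithmic factors in the risk of deep neural network learning over sparse parameter spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
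\maketitle

\begin{abstract}
Risk bounds for deep ReLU networks often match the minimax rate only up to powers of $\log n$, and it is rarely known whether these belong to the problem, to the estimator, or to the proof. We study this question for the two main upper bounds of Hayakawa and Suzuki, both of which carry a factor $(\log n)^3$. On their $\ell^0$-bounded affine classes, they left a gap between $1/n$ and $(\log n)^3/n$. We show that least squares has risk of exact order $(\log n)^2/n$ at every target, and that no estimator can guarantee more under their assumptions. On their wavelet classes, in contrast, networks of the size they use really incur the cube. The analysis rests on a general two-sided bound. Over clipped sparse networks with depth $L$ and $S$ nonzero parameters, \emph{every} empirical risk minimizer has $L^2$ risk of order $S(L\log(S/L)+\log n)/n$, as long as this is at most one, at \emph{every} target that a network of a quarter of the size approximates well. This holds for bounded weights, and also for unbounded weights outside a narrow range of depths. We also determine the exact gain from parameter sharing on the affine classes.
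\end{abstract}

\section{Introduction}

Deep learning is known to estimate many classes of functions at nearly the minimax rate. The word ``nearly'' hides powers of $\log n$, whose origin cannot be read off from an upper bound. The issue matters most for the sparsest classes of \citet{HS}. There the rate is $1/n$ times a power of $\log n$, so the logarithms are the whole effective dimension. This paper determines them.

This section gives an informal overview. Precise conditions appear in the later sections.

\subsection{Nonparametric regression}

We observe $n$ independent pairs from the model
\[
 Y_i=f^\circ(X_i)+\xi_i,\qquad i=1,\ldots,n,
\]
where $X_i$ is uniform on $[0,1]^d$ and $\xi_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X_i$. The risk of an estimator and the minimax risk of a class are
\[
 R(\hat f,f^\circ):=\E\|\hat f-f^\circ\|_{L^2}^2,\qquad
 R^*(\F^\circ):=\inf_{\hat f}\sup_{f^\circ\in\F^\circ}R(\hat f,f^\circ).
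\]

Hayakawa and Suzuki consider two kinds of targets. The class $\I^0_\Phi$ consists of sums of boundedly many affine copies of generators $\phi\in\Phi$. Each generator is assumed to be approximable within $\ve$ by a network of size $\mathrm O(\log(1/\ve))$. The class $\mathcal K^p_\Psi$ is built from wavelet series with weak $\ell^p$ coefficients. For both, they bound the risk of least squares over sparse ReLU networks. Table~\ref{tab} compares their bounds with ours.

\begin{table}[h]
\centering
\caption{Earlier upper bounds and exact orders of the risk}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|}
\hline
Target class & $\I^0_\Phi$ & $\mathcal K^p_\Psi$ \ $(\alpha=1/p-1/2)$\\ \hline
Depth, number of parameters & $\log n,\ \ \log n$ & $\log n,\ \ n^{\frac1{2\alpha+1}}\log n$\\ \hline\hline
\citet{HS} & $\mathrm O(n^{-1}(\log n)^3)$ & $\mathrm O(n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^3)$\\ \hline
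This work & $\Theta(n^{-1}(\log n)^2)$ & $\Theta(n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^3)$\\ \hline
\end{tabular}

\vspace{2mm}
\parbox{0.88\textwidth}{\small {\sf Note.} The last row concerns least squares over networks of the displayed orders. For a suitable $\Phi$, the rate $(\log n)^2/n$ is also a lower bound for all estimators. The earlier lower bound on $\I^0_\Phi$ was $1/n$.}
\end{table}

\subsection{Related work on the complexity of deep neural networks}

Consider networks with depth $L$ and $S$ nonzero parameters of magnitude at most $B$. Their entropy has been bounded in two ways. The first discretizes the parameters \citep{SH,HS}, and the result grows like $SL\log B$. \citet{OB} proved matching lower bounds for networks with unrestricted output, and \citet{DSX} refined the upper bounds using parameter symmetries. The second way counts activation patterns on $m$ inputs and does not involve $B$. Counting layer by layer gives the exponent $\mathrm O(SL\log(mS))$ \citep{BMM,BHLM}. Listing all possible polynomials at once gives $\mathrm O(S(S+\log m))$ \citep{GJ}. The VC dimension is known to lie between the orders $SL\log(S/L)$ and $SL\log S$ \citep{BHLM}.

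On smoothness classes, logarithmic factors can be removed by choosing the networks carefully \citep{OB,Nagler}. Those results are upper bounds for suitably sized networks. We ask what a \emph{given} architecture costs, which requires a lower bound for the estimator itself. The closest work is that of \citet{Chatterjee}, who characterizes the in-sample error of least squares over a convex set, and of \citet{KR}, who bound the error over convex classes from below at every target. Network classes are not convex. Moreover, a deep network can fit the noise with very thin spikes, which are visible on the sample and almost invisible in $L^2$. We are not aware of an earlier matching lower bound for the $L^2$ risk of every empirical risk minimizer over such networks.

\subsection{Contribution of this paper}

The central quantity is
\begin{equation}\label{eq:H}
 H:=S\bigl(L\log(S/L)+\log n\bigr).
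\end{equation}
Our results are as follows.
\begin{itemize}
\item Every empirical risk minimizer has risk of order $H/n$ at every well-approximated target, including $f^\circ=0$. This is also the minimax risk of the network class (Theorem~\ref{thm:main}).
\item For arbitrary weights, the entropy on $m$ inputs at precision $\delta$ is $\mathrm O(SL\log S+S\log(m/\delta))$ (Theorem~\ref{thm:cover}). Thus the depth does not multiply $\log(m/\delta)$.
\item The bound of Hayakawa and Suzuki on $\I^0_\Phi$ can be improved by exactly one logarithm, and their lower bound $1/n$ is never attained (Theorem~\ref{thm:l0}). Their bound on $\mathcal K^p_\Psi$ cannot be improved without changing the estimator (Theorem~\ref{thm:wav}). The same holds for the bound of \citet{SH}.
\item For sums of $N$ affine copies, the minimax risk is of order $N(\log n)^2/n$. It drops to $(N+\log n)(\log n)/n$ when the copies share one unknown generator (Theorem~\ref{thm:share}).
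\end{itemize}

Section~\ref{sec:gen} proves upper and lower bounds for least squares over a general class. Section~\ref{sec:nn} applies them to networks, and Section~\ref{sec:sparse} treats the sparse target classes. Section~\ref{sec:sum} lists what remains open. Three technical proofs are in the appendix.

\subsection{Notation}
\begin{itemize}
\item We write $\rho(x):=\max\{x,0\}$ and $\clip_F(x):=\max\{-F,\min\{x,F\}\}$. The Euclidean norm is $|\cdot|$. Norms of functions are taken on $[0,1]^d$ unless stated otherwise.
\item The numbers $d$, $\sigma$ and $F\ge1$ are fixed. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on them and on the other fixed constants of a statement.
\item Statement numbers for \citet{HS} refer to the arXiv version.
\end{itemize}

\section{General theory of least squares estimation}\label{sec:gen}

\subsection{General settings}

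In this section, $\F$ is a class of continuous functions from $[0,1]^d$ to $[-F,F]$, and $|f^\circ|\le F$.

\begin{dfn}
Let $V_m(\F,\delta)$ be the supremum, over $x_1,\ldots,x_m\in[0,1]^d$, of the logarithm of the $\delta$-covering number of $\{(f(x_i))_{i\le m}\mid f\in\F\}$ in the maximum norm. Put
\[
 V=V(\F):=\max\{1,V_{n^2}(\F,1/n)\}.
\]
An \emph{empirical risk minimizer} is any measurable estimator with values in $\F$ whose sum of squares $\sum_i(Y_i-\hat f(X_i))^2$ exceeds the infimum over $\F$ by at most $1$.
\end{dfn}

The tolerance $1$ is there because the infimum need not be attained. Write
\[
 u_f:=(f(X_i)-f^\circ(X_i))_{i\le n},\qquad Q(f):=2\langle\xi,u_f\rangle-|u_f|^2,
\]
so that the sum of squares of $f$ is $|\xi|^2-Q(f)$. Put $\hat R:=\E|u_{\hat f}|^2/n$ and $W:=\E\langle\xi,u_{\hat f}\rangle$. An empirical risk minimizer satisfies
\begin{equation}\label{eq:basic}
 2W-n\hat R\ge\E Q(f)-1
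\end{equation}
for every $f\in\F$, and this remains true when $f$ is random.

\subsection{Relationships between complexity and risk}

The next lemma compares the in-sample risk $\hat R$ with the $L^2$ risk. Its first part is an exponential inequality with a large ghost sample, in the style of \citet{Devroye} and \citet{Catoni}. We use it with both signs of $s$.

\begin{lem}\label{lem:transfer}
For every estimator with values in $\F$ and every $s\in\R$,
\begin{align}
 s\hat R-(e^s-1)R(\hat f,f^\circ)&\le\frac{4F^2}n\bigl(V+|s|+2|e^s-1|\bigr),\label{eq:transfer}\\
 W&\le4\sigma\sqrt V\Bigl(\sqrt{n\hat R}+1\Bigr).\label{eq:noise}
\end{align}
\end{lem}

\begin{proof}
Let $m=n^2$ and draw further independent uniform points $X_{n+1},\ldots,X_m$. Let $P_n$ and $P_m$ denote averages over the first $n$ points and over all points, and let $P$ denote the integral. The functions $g_f:=(f-f^\circ)^2/(4F^2)$ take values in $[0,1]$, and $|g_f-g_{f'}|\le|f-f'|$.

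Condition on the unordered set of the $m$ points. On this set, the $g_f$ have a $1/n$-covering $\mathcal G$ by at most $e^V$ functions with values in $[0,1]$. The first $n$ points are a sample without replacement. By \citet[Theorem 4]{Hoeffding}, the exponential moments of a sample sum are at most those under sampling with replacement. Since $e^{sy}\le1+(e^s-1)y$ on $[0,1]$, each $g\in\mathcal G$ satisfies
\[
 \E\exp\bigl(snP_ng-(e^s-1)nP_mg\bigr)\le1 .
\]
By Jensen's inequality, the maximum of the exponent over $\mathcal G$ has expectation at most $V$. Therefore
\[
 \E\bigl[snP_ng_{\hat f}-(e^s-1)nP_mg_{\hat f}\bigr]\le V+|s|+|e^s-1|.
\]
The added points are independent of $\hat f$, so $|\E P_mg_{\hat f}-\E Pg_{\hat f}|\le n/m=1/n$. This proves \eqref{eq:transfer}.

For \eqref{eq:noise}, condition on the design and take a $1/n$-covering $\{u_j\}$ of $\{u_f\}$ in the maximum norm, with at most $e^V$ elements. Then
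\[
 \langle\xi,u_{\hat f}\rangle\le\frac1n\sum_i|\xi_i|+(|u_{\hat f}|+1)\max_j\frac{|\langle\xi,u_j\rangle|}{|u_j|},
\]
where $0/0:=0$. The maximum of the squares of $J$ standard normal variables has mean at most $4(\log J+1)$. Hence the last maximum has second moment at most $8\sigma^2V$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

With $s=-1$ we recover an oracle inequality of the usual kind.

\begin{thm}\label{thm:upper}
Every empirical risk minimizer satisfies
\[
 R(\hat f,f^\circ)\le4\inf_{f\in\F}\|f-f^\circ\|_{L^2}^2+\frac{CV}n .
\]
\end{thm}

\begin{proof}
For a fixed $f$ we have $\E Q(f)=-n\|f-f^\circ\|_{L^2}^2$. Thus \eqref{eq:basic}, \eqref{eq:noise} and the AM--GM inequality give $\hat R\le2\|f-f^\circ\|_{L^2}^2+CV/n$. By \eqref{eq:transfer} with $s=-1$, the risk is at most $2\hat R+CV/n$.
\end{proof}

For the converse, we need functions in $\F$ that can follow the noise.

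\begin{dfn}\label{dfn:hat}
Let $h(u):=\rho(1-4|u-1/4|)$, the hat of height $1$ supported on $[0,1/2]$. For integers $K\ge1$ and $q\ge2$, put $M:=Kq$ and
\[
 h_i(x):=h(Mx_1-i),\qquad g_\omega:=\sum_{k=0}^{K-1}h_{kq+\omega_k},\qquad a_{K,q}:=\sqrt{\frac{M\log q}n},
\]
where $0\le i<M$ and $\omega\in\{0,\ldots,q-1\}^K$.
\end{dfn}

Thus $g_\omega$ selects one of $q$ hats in each of $K$ blocks. The hats have disjoint supports, and $\|h_i\|_{L^2}^2=1/(6M)$.

\begin{thm}\label{thm:lower}
Fix $\lambda\ge1$. Suppose that $Kq\le n$, that $V\le\lambda K\log q$, and that for some function $f_*$ the class $\F$ contains $f_*+ag_\omega$ for all $\omega$ and all $0\le a\le a_{K,q}/2$. If $K\log q\ge C$, then every empirical risk minimizer satisfies
\[
 R(\hat f,f^\circ)+\|f_*-f^\circ\|_{L^2}^2\ge c\,\frac{K\log q}n .
\]
Here $c$ and $C$ depend only on $\sigma,F,\lambda$.
\end{thm}

\begin{proof}
Write $E:=K\log q$. We first show that the class can fit a definite amount of noise. Put
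\[
 v_i^2:=\sum_{j=1}^nh_i(X_j)^2,\qquad \zeta_i:=\frac1{\sigma v_i}\sum_{j=1}^n\xi_jh_i(X_j).
\]
If $v_i=0$, let $\zeta_i$ be a new independent standard normal variable. The supports are disjoint, so the $\zeta_i$ are i.i.d.\ standard normal and independent of the design.

The $v_i$ are identically distributed. We have $\mu:=\E v_i^2=n/(6M)\ge1/6$ and $\E v_i^4\le\mu+\mu^2\le7\mu^2$. H\"older's inequality then gives $\E v_i\ge\mu^{3/2}(\E v_i^4)^{-1/2}\ge\sqrt{\mu/7}$.

Let $\omega$ select the largest $\zeta_i$ in each block. The maximum of $q$ independent standard normal variables has mean at least a constant times $\sqrt{\log q}$. Using $|u+u'|^2\le2|u|^2+2|u'|^2$, we obtain
\[
 \E Q(f_*+ag_\omega)\ge K\bigl(c\sigma a\sqrt{\mu\log q}-2a^2\mu\bigr)-2n\|f_*-f^\circ\|_{L^2}^2 .
\]
Take $a=\kappa a_{K,q}$, so that $a\sqrt\mu=\kappa\sqrt{(\log q)/6}$. For a small constant $\kappa\le1/2$, the first term is at least $c_1E$ with $c_1>0$.

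If $n\|f_*-f^\circ\|_{L^2}^2\ge c_1E/8$, there is nothing to prove. Otherwise, for large $E$, \eqref{eq:basic} gives $W\ge c_1E/4$. By \eqref{eq:noise} and $V\le\lambda E$, it follows that $n\hat R\ge c_2E$ for large $E$, with a constant $c_2>0$.

It remains to pass from the sample to $L^2$. Use \eqref{eq:transfer} with the constant $s:=12F^2\lambda/c_2$. Once $\lambda E\ge s+2(e^s-1)$, we get
\[
 (e^s-1)\,nR(\hat f,f^\circ)\ge12F^2\lambda E-8F^2\lambda E=4F^2\lambda E .\qedhere
\]
\end{proof}

\begin{rem}
The last step is what rules out thin spikes. Aiming a thinner spike at a sample point costs more entropy, and fitting the noise has already used a fixed fraction of the entropy available. The constant $c$ obtained above is exponentially small in $\lambda^2$. We therefore need the entropy of networks up to a constant factor; the loss of one $\log n$ would make the argument useless.
\end{rem}

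For lower bounds that hold for all estimators, we use a standard consequence of Fano's inequality \citep[see][Chapter 2]{Tsybakov}.

\begin{lem}\label{lem:fano}
Let $e_0,\ldots,e_{Kq-1}$ be orthonormal in $L^2$, and let $t=\kappa\sqrt{(\log q)/n}$. Suppose that $\F^\circ$ contains $f_*+t\sum_ke_{kq+\omega_k}$ for all $\omega\in\{0,\ldots,q-1\}^K$. If $0<\kappa\le c$ and $K\log q\ge C$, then $R^*(\F^\circ)\gtrsim\kappa^2K(\log q)/n$.
\end{lem}

\begin{proof}
The Gilbert--Varshamov bound gives $\exp(c'K\log q)$ words at pairwise Hamming distance at least $K/4$, with $c'>0$ absolute. The squared distances of the corresponding functions lie in $[Kt^2/2,2Kt^2]$. The Kullback--Leibler divergence between the laws of the data under $f$ and $f'$ is $n\|f-f'\|_{L^2}^2/(2\sigma^2)\le\kappa^2K(\log q)/\sigma^2$. Fano's inequality gives the claim.
\end{proof}

\section{Exact risk of deep ReLU neural networks}\label{sec:nn}

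\subsection{Mathematical formulation}

We use the network classes of \citet{HS}.

\begin{dfn}
The class $\N(L,S,D,B)$ consists of the real-valued functions
\[
 W_{L+1}\circ\rho(W_L\cdot-v_L)\circ\cdots\circ\rho(W_1\cdot-v_1)
\]
with hidden layers of width at most $D$ and at most $S$ nonzero parameters, each of magnitude at most $B$. Here $B\ge1$, and $D=\infty$ or $B=\infty$ means no restriction. Put $\N_F(L,S,D,B):=\clip_F\circ\,\N(L,S,D,B)$. A network has \emph{size at most} $(L,S,D,B)$ if it lies in $\N(L',S,D,B)$ for some $L'\le L$.

We also consider clipped sums
\[
 \clip_F\Bigl(\sum_{i=1}^Nc_if_i(A_i\cdot-b_i)\Bigr),\qquad f_i\in\N(L,S,\infty,\infty),
\]
with arbitrary $c_i\in\R$, $A_i\in\R^{d\times d}$ and $b_i\in\R^d$. The class of all of them is $\Sigma_{N,N}(L,S)$. The subclass with $f_1=\cdots=f_N$, which has \emph{shared parameters}, is $\Sigma_{N,1}(L,S)$.
\end{dfn}

\subsection{Complexity of neural network models}

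Put
\[
 \Lambda:=\min\{S,\ L\log S,\ L\log(BS/L)\}.
\]

\begin{thm}\label{thm:cover}
Let $S\ge2L$, $m\ge2$ and $0<\delta\le1$. Then
\[
 V_m(\N_F(L,S,\infty,B),\delta)\lesssim S\bigl(\Lambda+\log(m/\delta)\bigr).
\]
For $T\in\{1,N\}$, we also have
\[
 V_m(\Sigma_{N,T}(L,S),\delta)\lesssim(TS+N)\bigl(\min\{S,L\log S\}+\log(mN/\delta)\bigr).
\]
\end{thm}

\begin{rem}
The first entry of $\Lambda$ can also be obtained by the method of \citet{GJ}, and the third is the usual discretization. The middle entry, with $\log(m/\delta)$ only added to it, is the new part. For example, let $L=\log n$, $S=(\log n)^3$ and $B=m=1/\delta=n$. The earlier methods give $(\log n)^5$. The theorem gives $(\log n)^4\log\log n$, which is the order of $H$.
\end{rem}

The proof is in Section~\ref{ap:cover}. It rests on the following counting lemma. A \emph{procedure} takes $\theta\in\R^P$ and runs for $L$ rounds. In each round it tests, for a list of polynomials $g$ of degree at most $\Delta\ge1$, whether $g(\theta)>0$. The list may depend on the answers in earlier rounds. At most $U\ge1$ tests are made in total. The sequence of answers is the \emph{transcript}.

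\begin{lem}\label{lem:count}
Run $m\ge P$ procedures on the same $\theta$. As $\theta$ ranges over $\R^P$, the number of joint transcripts is at most
\[
 \Bigl(\frac{15\,mU\Delta}P\,\min\{2^U,(30U\Delta)^L\}\Bigr)^P .
\]
\end{lem}

Describing a cell by at most $P$ equations goes back to \citet{Warren} and was applied to networks by \citet{KM}. The point here is that, to name these equations, we need to follow only $P$ of the $m$ procedures round by round.

\begin{proof}
Choose a point $\theta_\tau$ for each joint transcript $\tau$. A \emph{node} is a particular test of a particular procedure after a particular history. There are finitely many nodes $v$, each with a polynomial $g_v$.

Put $\tilde g_v:=g_v-\ve_v$, where $\ve_v>0$ is smaller than every positive value among the $g_v(\theta_\tau)$. This does not change the answers at the points $\theta_\tau$. The image of a polynomial map $\R^P\to\R^{P+1}$ is a null set. Hence we can choose the $\ve_v$ so that no $P+1$ of the $\tilde g_v$ have a common zero.

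Fix $\tau$. For each node $v$ visited in $\tau$, let $s_v=1$ if the answer is yes and $s_v=-1$ otherwise. The closed set
\[
 \mathcal C_\tau:=\{\theta\mid s_v\tilde g_v(\theta)\ge0\text{ for all visited }v\}
\]
contains $\theta_\tau$. Choose a point of $\mathcal C_\tau$ at which the set $I$ of visited nodes with $\tilde g_v=0$ is as large as possible. Then $|I|\le P$. Let $Z_I$ be the common zero set of the $\tilde g_v$ with $v\in I$, where $Z_\emptyset=\R^P$.

By maximality, all the other inequalities are strict on $\mathcal C_\tau\cap Z_I$. This nonempty set is therefore both open and closed in $Z_I$, so it contains a connected component $\Gamma$ of $Z_I$. Now $I$, $(s_v)_{v\in I}$ and $\Gamma$ determine $\tau$. Indeed, take any point of $\Gamma$ and run the procedures, answering by $s_v$ at the nodes of $I$ and by the sign of $\tilde g_v$ elsewhere. By induction on the rounds, this reproduces $\tau$.

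Let $\pi$ be the largest number of joint transcripts of any $P$ of the procedures. To specify $I$ and its answers, we give $P$ procedures that contain all nodes of $I$, their joint transcript in $\tau$, and at most $P$ of the at most $PU$ nodes they visit. There are at most $(em/P)^P\,\pi\,(eU)^P$ choices. By \citet{Milnor}, a subset of $\R^P$ defined by equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{P-1}\le(2\Delta)^P$ components. Since $2e^2\le15$, the number of joint transcripts is at most
\[
 (15\,mU\Delta/P)^P\,\pi .
\]

Clearly $\pi\le2^{UP}$. With $U=1$, this shows that
\begin{equation}\label{eq:warren}
 \text{$k\ge P$ fixed tests have at most $(30k\Delta/P)^P$ joint outcomes.}
\end{equation}
Given their joint history, $P$ procedures make at most $PU$ fixed tests in the next round. Applying \eqref{eq:warren} to each round gives $\pi\le(30U\Delta)^{PL}$.
\end{proof}

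\subsection{Networks that fit the noise}

We next show that networks contain hat families of matching size. The first lemma is a version of the bit extraction technique \citep{BMM,BHLM,SYZ}. We need exact hats and unit weights, so we give a proof in Section~\ref{ap:bits}.

\begin{lem}\label{lem:bits}
There is an absolute integer $c_0\ge1$ with the following property. Let $r,\ell\ge1$ be integers, $w=2^r$ and $M=w^2\ell^2r$. Each of the following functions on $[0,1]$ is computed by a network of size at most $(c_0\ell,\,c_0w^2\ell,\,c_0w^2,\,1)$:
\begin{itemize}
\item[\rm(a)] $a\sum_{i=0}^{M-1}b_ih(Mx-i)$, where $b\in\{0,1\}^M$ and $0\le a\le1$;
\item[\rm(b)] $\sum_{i=1}^{3w^2\ell}\gamma_i\rho(x-t_i)$, where $|\gamma_i|,|t_i|\le1$.
\end{itemize}
\end{lem}

From now on, $C_0$ is a sufficiently large constant depending only on $d$ and $F$. Recall $H$ from \eqref{eq:H}.

\begin{dfn}\label{dfn:reg}
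For a fixed $\lambda\ge1$, the architecture $(L,S,D,B)$ is \emph{$\lambda$-regular} at sample size $n$ if
\[
 L,D\ge C_0,\qquad 2L\le S\le\lambda DL,\qquad H\le n,\qquad S\Lambda\le\lambda H .
\]
\end{dfn}

\begin{rem}
The last condition holds, with a suitable $\lambda$, whenever $B$ is bounded. For arbitrary $B$, including $B=\infty$, it holds if $L\le S^{1-\ve}$, or $L\ge\ve S$, or $S\le\ve^{-1}\log n$, for a fixed $\ve>0$.
\end{rem}

\begin{lem}\label{lem:rich}
Let the architecture be $\lambda$-regular and $n$ sufficiently large. Then there are $K$ and $q$, with $Kq\le n$ and $K\log q\gtrsim H$, such that the following holds. For every network $f_0$ of size at most $(L/4,S/4,D/4,B)$, every $\omega$ and every $0\le a\le a_{K,q}/2$, the function $\clip_{F/2}(f_0)+ag_\omega$ on $[0,1]^d$ is bounded by $F$ and lies in $\N(L,S,D,B)$.
\end{lem}

The proof is in Section~\ref{ap:rich}.

\subsection{A two-sided bound for the risk}

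Let $\A(f^\circ)$ be the infimum of $\|f_0-f^\circ\|_{L^2}^2$ over networks $f_0$ of size at most $(L/4,S/4,D/4,B)$. The following is our main result. It covers both clipped networks and networks constrained to be bounded.

\begin{thm}\label{thm:main}
Let the architecture be $\lambda$-regular, and let $\F$ be any class with
\[
 \{f\in\N(L,S,D,B)\mid\|f\|_{L^\infty}\le F\}\subset\F\subset\N_F(L,S,\infty,B).
\]
There are $c,C,n_0>0$, depending only on $d,\sigma,F,\lambda$, such that the following holds for $n\ge n_0$. For every empirical risk minimizer $\hat f$ over $\F$ and every $f^\circ$ with $|f^\circ|\le F/2$,
\[
 c\,\frac Hn-\A(f^\circ)\ \le\ R(\hat f,f^\circ)\ \le\ C\,\frac Hn+4\A(f^\circ).
\]
Moreover, $cH/n\le R^*(\F)\le CH/n$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:cover} and regularity give $V(\F)\lesssim H$. Let $f_0$ be a network as in the definition of $\A$, and put $f_*:=\clip_{F/2}(f_0)$. Clipping does not increase the distance to $f^\circ$, and $f_*\in\F$ by Lemma~\ref{lem:rich} with $a=0$. Theorem~\ref{thm:upper} gives the upper bound on the risk. Applied to targets in $\F$, it also gives the upper bound on $R^*(\F)$.

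Take $K$ and $q$ from Lemma~\ref{lem:rich}. Then $V(\F)\lesssim K\log q$, and $K\log q\gtrsim H\ge\log n$ is large. Theorem~\ref{thm:lower} applies, and taking the infimum over $f_0$ gives the lower bound on the risk. The lower bound on $R^*(\F)$ is Lemma~\ref{lem:fano} with $f_*=0$ and $e_i=\sqrt{6M}\,h_i$.
\end{proof}

\section{Learning ability over sparse target classes}\label{sec:sparse}

Throughout this section, $n$ is sufficiently large.

\subsection{The exact rate for the extreme case ($\I^0_\Phi$)}

\begin{dfn}[{\citealp[Definitions 4.1 and 5.5]{HS}}]
A function $\phi\in L^2([0,1]^d)$ belongs to $\AP(C_1,C_2)$ if, for every $0<\ve<1/2$, it is within $\ve$ in $L^2$ of a network with $L,S,D\le C_1\log(1/\ve)$ and $B\le C_2/\ve$. For a nonempty set $\Phi$ of functions of unit $L^2$ norm, extended by zero outside the cube, put
\[
 \I^0_\Phi(N,C_3):=\Bigl\{\sum_{i=1}^Nc_i\phi_i(A_i\cdot-b_i)\ \Big|\ \phi_i\in\Phi,\ \ |\det A_i|^{-1},\|A_i\|_\infty,\|b_i\|_\infty,|c_i|\le C_3\Bigr\},
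\]
where $\|\cdot\|_\infty$ is the largest absolute value of an entry.
\end{dfn}

Theorem 5.6 of \citet{HS} assumes that $\Phi\subset\AP(C_1,C_2)$ and $F_0:=\sup_{\phi\in\Phi}\|\phi\|_{L^\infty}<\infty$. We call such a set $\Phi$ \emph{admissible}. We fix $C_1\ge C_0$ and $C_2,C_3\ge1$, and put
\begin{align*}
 \Phi_*&:=\{\phi\in\AP(C_1,C_2)\mid\|\phi\|_{L^2}=1,\ \|\phi\|_{L^\infty}\le2\},\\
 \I_N&:=\{f\in\I^0_{\Phi_*}(N,C_3)\mid\|f\|_{L^\infty}\le2\}.
\end{align*}

The following approximation is essentially their Lemma 5.3. We add a cut-off because $A_ix-b_i$ may leave the cube.

\begin{lem}\label{lem:app}
Let $\Phi$ be admissible and $0<\ve<1/2$. For each $\phi\in\Phi$ there is a network $\bar\phi$, with $L,S,D\lesssim\log(1/\ve)$ and $B\lesssim1/\ve$, such that replacing every $\phi_i$ by $\bar\phi_i$ changes a member of $\I^0_\Phi(N,C_3)$ by $\mathrm O(N\sqrt\ve)$ in $L^2$.
\end{lem}

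\begin{proof}
Let $\tilde\phi$ be the network given by the definition of $\AP$, and put
\[
 \chi(x):=\rho\Bigl(1-\frac1\ve\sum_{j=1}^d\bigl(\rho(\ve-x_j)+\rho(x_j-1+\ve)\bigr)\Bigr),\qquad
 \bar\phi:=\max\{-F_0\chi,\min\{\tilde\phi,F_0\chi\}\}.
\]
The function $\chi$ equals $1$ on $[\ve,1-\ve]^d$ and vanishes outside the cube. Hence $\|\bar\phi-\phi\|_{L^2(\R^d)}\le\ve+2F_0\sqrt{2d\ve}$. By a change of variables, each summand changes by at most $C_3^{3/2}$ times this amount.
\end{proof}

For the lower bound, we hide about $(\log n)^2$ bits in each generator. The definition of $\AP$ constrains every accuracy $\ve$, so the bits must have small amplitude.

\begin{lem}\label{lem:aplow}
For $1\le N\le n^{1/4}$, we have $R^*(\I_N)\gtrsim N(\log n)^2/n$.
\end{lem}

\begin{proof}
Let $\ell=\lceil\frac14\log_2n\rceil$, $M=4\ell^2$ and $a=\kappa\sqrt{NM/n}$, where $\kappa$ is a small constant. Then $N\le2^\ell$, and $a\le2^{-\ell}$ for large $n$. Let $b\in\{0,1\}^M$ have exactly one $1$ in each pair $(b_{2k},b_{2k+1})$. For $0\le j<N$, put
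\[
 u_{j,b}(x):=\sum_{i=0}^{M-1}b_ih\bigl(M(Nx_1-j)-i\bigr),\qquad \phi_{j,b}:=\frac{1+au_{j,b}}\nu .
\]
Here $\nu:=\|1+au_{j,b}\|_{L^2}\in[1,1+a]$ does not depend on $j$ or $b$.

We check that $\phi_{j,b}\in\Phi_*$. We have $\|\phi_{j,b}-1\|_{L^\infty}\le a$, so for $\ve\ge2^{-\ell}$ the constant network $1$ is accurate enough. For $\ve<2^{-\ell}$, we compute $\phi_{j,b}$ exactly. Doubling $\rho(x_1-j/N)$ a total of $\ell$ times and multiplying by $N2^{-\ell}$ gives $\rho(Nx_1-j)$. We feed $\min\{1,\rho(Nx_1-j)\}$ to the network of Lemma~\ref{lem:bits}(a) with $r=1$. That network vanishes at $0$ and $1$, so the result is $au_{j,b}$. The whole computation has $B=1$ and $L,S,D\lesssim\ell\lesssim\log(1/\ve)$, which suffices because $C_1\ge C_0$.

Now choose $b^{(0)},\ldots,b^{(N-1)}$ freely. The sum $\sum_j(-1)^j\phi_{j,b^{(j)}}$ is bounded by $1+a\le2$, so it lies in $\I_N$. These sums form a family as in Lemma~\ref{lem:fano}, with $q=2$, $K=NM/2$ and $t=\kappa/(\nu\sqrt{6n})$. The lemma gives $R^*(\I_N)\gtrsim NM/n$.
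\end{proof}

\begin{thm}\label{thm:l0}
Fix $N\ge1$ and an admissible $\Phi$, and let $F\ge2NC_3F_0$.
\begin{itemize}
\item[\rm(i)] There is a constant $C'$ with the following property. Suppose that $L,S,D$ are of order $\log n$ and at least $C'\log n$, that $S\ge2L$, and that $C'n\le B\le\infty$. Then every empirical risk minimizer over $\N_F(L,S,D,B)$ satisfies
\[
 R(\hat f,f^\circ)\asymp\frac{(\log n)^2}n\qquad\text{uniformly in }f^\circ\in\I^0_\Phi(N,C_3).
\]
\item[\rm(ii)] For $\Phi=\Phi_*$, we have $R^*(\I^0_\Phi(N,C_3))\asymp(\log n)^2/n$.
\item[\rm(iii)] For every $\Phi$, we have $nR^*(\I^0_\Phi(N,C_3))\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Here $H\asymp(\log n)^2$ and $\Lambda\le S\lesssim\log n$, so the architecture is regular. The targets are bounded by $F/2$. Lemma~\ref{lem:app} with $\ve=1/n$ gives $\A(f^\circ)\lesssim1/n$ if $C'$ is large. Apply Theorem~\ref{thm:main}.

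(ii) Combine (i) with Lemma~\ref{lem:aplow}.

(iii) Take $\phi\in\Phi$, and let $t_0\in[0,1)$ be the largest $t$ such that $\phi=0$ almost everywhere on $\{x_1<t\}$. For small $\delta>0$, translate $\phi$ by $1-t_0-\delta$ in the first coordinate. On the cube, the translate is nonzero and supported in $\{x_1\ge1-\delta\}$. After normalization in $L^2$, it tends weakly to zero as $\delta\to0$.

Hence, for every $m$, there are $m$ normalized translates with pairwise inner products at most $1/2$. For large $n$, the class contains their multiples by $\kappa\sqrt{(\log m)/n}$. For small $\kappa$ and large $m$, Fano's inequality gives $\liminf_nnR^*\ge c\log m$, with $c$ independent of $m$.
\end{proof}

\begin{rem}
The orders of $L,S,D$ in (i) are those of \citet[Remark 5.7]{HS}. Special generators allow smaller networks. For step functions with a fixed number of jumps, $L$ and $S$ can be constant, and Theorems~\ref{thm:upper} and~\ref{thm:cover} give the familiar rate $(\log n)/n$. Part (i) shows that a network of logarithmic size does not adapt to this simplicity.
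\end{rem}

\subsection{The exact rate for the wavelet case ($\mathcal K^p_\Psi$)}

Let $0<p<2$ and $\alpha=1/p-1/2$. We need only two facts about the class $\mathcal K^p_\Psi$. It contains the zero function. Also, \citet[Theorem 5.10 and Remark 5.11]{HS} approximate its members, with squared error $\mathrm O(n^{-2\alpha/(2\alpha+1)})$, by networks of the orders below with polynomially large $B$.

\begin{thm}\label{thm:wav}
Let $L\asymp\log n$, $S\asymp D\asymp n^{\frac1{2\alpha+1}}\log n$ and $1\le B\le\infty$. Every empirical risk minimizer over $\N_F(L,S,D,B)$ satisfies
\[
 R(\hat f,f^\circ)\asymp n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^3
\]
at $f^\circ=0$, and more generally whenever $|f^\circ|\le F/2$ and $\A(f^\circ)\lesssim n^{-\frac{2\alpha}{2\alpha+1}}$.
\end{thm}

\begin{proof}
Since $\log(S/L)\asymp\log S\asymp\log n$, we have $H\asymp n^{\frac1{2\alpha+1}}(\log n)^3$ and $S\Lambda\lesssim H$. The architecture is regular and $\A(f^\circ)=\mathrm o(H/n)$. Apply Theorem~\ref{thm:main}.
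\end{proof}

Thus their worst-case bound is sharp for networks of these orders. If the constants in the architecture are large enough, it is attained at every member of $\mathcal K^p_\Psi$ bounded by $F/2$.

\begin{rem}
The same conclusion holds in the setting of \citet{SH}. Given a polynomial rate $r_n$, he takes $B=1$, $S\asymp nr_n\log n$ and widths at least of order $nr_n$. With $L\asymp\log n$, he bounds the risk of least squares by a multiple of $r_n(\log n)^3$. This architecture is regular, and $H/n\asymp r_n(\log n)^3$. By Theorem~\ref{thm:main}, the estimator incurs all three logarithms already at $f^\circ=0$.
\end{rem}

\subsection{The gain from parameter sharing}

Let $\I_N^{\rm sh}$ consist of the members of $\I_N$ that have a representation with $\phi_1=\cdots=\phi_N$. The common generator is unknown.

\begin{thm}\label{thm:share}
Uniformly in $1\le N\le n^{1/4}$,
\[
 R^*(\I_N)\asymp\frac{N(\log n)^2}n,\qquad R^*(\I_N^{\rm sh})\asymp\frac{(N+\log n)\log n}n .
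\]
For $F=2$ and suitable $L,S\asymp\log n$, these rates are attained by empirical risk minimization over $\Sigma_{N,N}(L,S)$ and $\Sigma_{N,1}(L,S)$, respectively.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:app} with $\ve=n^{-2}$, and pad the networks $\bar\phi$ to a common depth. The squared approximation error is $\mathrm O(N^2/n^2)=\mathrm O(1/n)$. Theorem~\ref{thm:cover} gives $V(\Sigma_{N,T})\lesssim(T\log n+N)\log n$. The upper bounds follow from Theorem~\ref{thm:upper}.

The first lower bound is Lemma~\ref{lem:aplow}. Since $\I_1\subset\I_N^{\rm sh}$, that lemma also gives $R^*(\I_N^{\rm sh})\gtrsim(\log n)^2/n$. For $N\ge2$, take $K=\lfloor N/2\rfloor$ and $q=\lfloor n^{1/4}\rfloor$. Let $e_i$ be the normalized indicator of the slab $\{i\le Kqx_1<i+1\}$. The indicator of the cube lies in $\Phi_*$, and on the cube the indicator of a slab is a difference of two of its translates. Hence $\I_N^{\rm sh}$ contains the family of Lemma~\ref{lem:fano} with $f_*=0$, whose amplitude is $t\sqrt{Kq}\le1$. This gives $R^*(\I_N^{\rm sh})\gtrsim N(\log n)/n$.
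\end{proof}

\begin{rem}
Sharing the generator is thus worth exactly a factor of order $\min\{N,\log n\}$. For shared networks of this size, the entropy bound of \citet[Theorem 5.14]{HS} leads to $(N+(\log n)^2)(\log n)^2/n$.
\end{rem}

\section{Summary and discussion}\label{sec:sum}

\subsection{Summary}

Least squares over a regular sparse ReLU architecture pays for its full complexity $S(L\log(S/L)+\log n)$, however simple the target is. On the affine classes of Hayakawa and Suzuki, this gives $(\log n)^2/n$, which is also the best guarantee available to any estimator under their assumptions. On their wavelet classes, the factor $(\log n)^3$ belongs to the estimator.

\subsection{Discussion and future work}

Theorem~\ref{thm:main} leaves out two kinds of architecture. First, for very large weights and $S^{1-\mathrm o(1)}\le L\le\mathrm o(S)$, our upper and lower bounds need not match. This is the range in which the bounds of \citet{BHLM} on the VC dimension also differ. Second, the condition $S\lesssim DL$ excludes wide fully connected networks. The upper bound applies to them, but the lower bound would need a dense version of Lemma~\ref{lem:bits}.

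Our lower bound for least squares concerns near-global minimizers without a penalty, in the regime $H\le n$. It does not apply to model selection, to early stopping, or to networks large enough to interpolate the data. The minimax lower bounds have no such restriction.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:cover}}\label{ap:cover}

Since $S\ge2L$, we have $(S/L)^L\ge(S/L)2^{L-1}\ge S$. Hence
\begin{equation}\label{eq:logS}
 \log S\le L\log(S/L)\le\Lambda .
\end{equation}

A hidden unit with zero bias and no nonzero incoming weight can be deleted, so we may assume that the width is $S$. The nonzero parameters of a network then lie in a set of $S$ positions, chosen among at most $(L+1)(S+d+1)^2$. For $T$ networks there are $\exp(\mathrm O(TS\log S))$ choices, which is within the claimed bounds. We fix one choice.

Consider $\Sigma_{N,T}(L,S)$. Its free parameters form a vector $\theta\in\R^P$ with $P=TS+N(d^2+d+1)$. Fix $x_1,\ldots,x_m$. For each $j\le m$ and $i\le N$, the evaluation of $f_i(A_ix_j-b_i)$ is a procedure with $L$ rounds: round $k$ tests which units of layer $k$ have a positive input. Given the earlier answers, these inputs are polynomials in $\theta$ of degree at most $k+1$. At most $S$ units have a free incoming parameter, and only these need a test.

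Apply Lemma~\ref{lem:count} with $U=S$ and $\Delta=L+3$, adding trivial procedures if $mN<P$. The logarithm of the number of joint transcripts is
\[
 \mathrm O\bigl(P(\min\{S,L\log S\}+\log(mN))\bigr).
\]

For a fixed joint transcript, the $m$ outputs before clipping are polynomials in $\theta$ of degree at most $L+3$. Compare each of them with all multiples of $\delta$ in $[-F,F]$. These are at most $3mF/\delta$ tests. By \eqref{eq:warren}, they have $\exp(\mathrm O(P\log(mS/\delta)))$ joint outcomes. Two parameter vectors with the same transcript and the same outcomes give clipped values within $\delta$ at every $x_j$. This proves the second assertion. With $N=T=1$, it also proves the first assertion for the first two entries of $\Lambda$.

For the third entry, let $B<\infty$. Let $S_k$ be the number of free positions in layer $k$, including biases, and put $\Pi_k:=\prod_{j\le k}(1+BS_j)$. By induction, the values in layer $k$ are bounded by $\Pi_k$ on the cube. Change each parameter by at most $\ve$ within $[-B,B]$. The largest change $\ve_k$ of a value in layer $k$ satisfies $\ve_k\le BS_k\ve_{k-1}+\ve S_k\Pi_{k-1}$, so $\ve_k\le k\ve\Pi_k$. By the AM--GM inequality, $\Pi_{L+1}\le(1+BS/L)^{L+1}$. A grid in $[-B,B]^S$ of mesh $\delta/((L+1)\Pi_{L+1})$ therefore gives a $\delta$-covering. The logarithm of its size is $\mathrm O(S(L\log(BS/L)+\log(1/\delta)))$.
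\qed

\subsection{Proof of Lemma \ref{lem:bits}}\label{ap:bits}

All implied constants in this proof are absolute. A real value $y$ can be carried through a layer as the pair $(\rho(y),\rho(-y))$, using $\mathrm O(1)$ unit weights. For (b), we carry $x$ and a running sum, and add $3w^2$ terms in each of $\ell$ steps.

For (a), we first allow larger weights. Let $B_k$ be the maximum of $1$ and the magnitudes of the parameters in layer $k$. Call a network \emph{light} if it has depth $\mathrm O(\ell)$, width $\mathrm O(w^2)$, $\mathrm O(w^2\ell)$ nonzero parameters, and $\prod_kB_k\le w^{\mathrm O(\ell)}$. Boundedly many light networks with boundedly many inputs and outputs can be composed or run in parallel, and the result is light.

Consider a continuous piecewise linear function on $\R$ with $\mathrm O(w^2\ell)$ breakpoints. Suppose that its breakpoints, its slopes and its value at $0$ have magnitude at most $w^{\mathrm O(\ell)}$. Then it is light: scale the input down, proceed as in (b), and scale the output up once. Note also that $M\le w^{5\ell}$.

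Put $u=Mx$. Steps 1--3 construct a light network with values in $[0,1]$ that equals $b_i$ whenever $u\in[i,i+1/2]$, $0\le i<M$. For such $u$, write
\[
 i=(k\ell+j)r+s,\qquad 0\le k<w^2\ell,\quad 0\le j<\ell,\quad 0\le s<r .
\]
Let $\eta_{k,j}\in\{0,\ldots,w-1\}$ be the integer whose $s$-th binary digit is $b_{(k\ell+j)r+s}$ for each $s$. Following \citet{SS}, we store these integers with gaps:
\[
 z_k:=\sum_{j=0}^{\ell-1}2\eta_{k,j}(2w)^{-j-1}\in[0,1).
\]

\emph{Step 1: locating the input.} The numbers $k$ and $z_k$ are values of piecewise linear functions of $u$ that are constant on each interval $[k\ell r,(k+1)\ell r-1/2]$. These functions have $\mathrm O(w^2\ell)$ breakpoints and slopes of magnitude at most $2$, so they are light. In the same way we obtain $j$ from $u-k\ell r$. We then compute $t:=u-(k\ell+j)r\in[s,s+1/2]$.

\emph{Step 2: reading $\eta_{k,j}$.} The function
\[
 \gamma(y):=\sum_{m=1}^{w-1}\bigl(\rho(y-2m+1)-\rho(y-2m)\bigr)
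\]
equals $\eta$ on $[2\eta,2\eta+1]$ for $\eta=0,\ldots,w-1$. Start from $(z,J,y)=(z_k,j,0)$ and repeat the following update $\ell$ times:
\[
 \eta\leftarrow\gamma(2wz),\qquad (z,J,y)\leftarrow\bigl(2wz-2\eta,\ J-1,\ y+\rho(\eta-w|J|)\bigr).
\]
The successive values of $\eta$ are $\eta_{k,0},\ldots,\eta_{k,\ell-1}$. The added term equals $\eta$ if $J=0$ and vanishes otherwise. Hence at the end $y=\eta_{k,j}$. Each update uses $\mathrm O(1)$ layers and $\mathrm O(w)$ parameters of magnitude $\mathrm O(w)$, so this network is light.

\emph{Step 3: reading the bit.} Let $\beta:\R\to[0,1]$ be piecewise linear and equal to the $s$-th binary digit of $\eta$ on $[\eta r+s,\eta r+s+1/2]$, for all $0\le\eta<w$ and $0\le s<r$. It needs at most $2wr\le2w^2$ breakpoints and is light. We have $\beta(yr+t)=b_i$.

\emph{Step 4: shaping the hats.} We iterate a zigzag, as in \citet{Telgarsky}. The map $Z(v):=\dist(wv,2\Z)$ sends $[0,1]$ to itself and has $w$ linear pieces. Its $m$-th iterate is $\dist(w^mv,2\Z)$. Since $2M+3/2\le w^{7\ell}$, the iterate with $m=7\ell$ shows that
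\[
 \sum_{i=0}^{M-1}h(u-i)=\rho\bigl(1-2\dist(2u+3/2,\,2\Z)\bigr),\qquad 0\le u\le M,
\]
is light. This function is at most $1$ and vanishes outside the intervals $[i,i+1/2]$. The output of Step 3 is nonnegative everywhere. The minimum of the two is therefore exactly $g(x):=\sum_ib_ih(Mx-i)$.

\emph{Step 5: reducing the weights.} Divide the weights of layer $k$ by $B_k$ and its biases by $B_1\cdots B_k$. All parameters now have magnitude at most $1$. By the homogeneity of $\rho$, the network computes $g/G$, where $G=\prod_kB_k\le w^{\mathrm O(\ell)}$. A nonnegative value is multiplied by $w$ by making $w$ copies and adding them, which takes two layers and $2w$ unit weights. Do this $m=\mathrm O(\ell)$ times, with $w^m\ge G$, and use the output weight $aG/w^m\le1$.
\qed

\subsection{Proof of Lemma \ref{lem:rich}}\label{ap:rich}

Put $c_*=32c_0$ and $\ell=\lfloor L/c_*\rfloor$. Let $w=2^r$ be the largest power of two with
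\[
 w^2\le\max\bigl\{4,\ \min\{S/L,D\}/c_*\bigr\}.
\]
By regularity, and because $C_0$ is large,
\[
 \ell\asymp L,\qquad \max\Bigl\{4,\frac S{4\lambda c_*L}\Bigr\}\le w^2\le\frac{2S}L,\qquad r\asymp\log(S/L).
\]
The networks of Lemma~\ref{lem:bits} then have size at most $(L/4,S/8,D/4,1)$. We choose $K$ and $q$ so that $a_{K,q}\le1$ and $ag_\omega$ is one of these networks.

\emph{Case 1: $\log n\le8L\log(S/L)$.} Take $M=w^2\ell^2r$, $q=2$ and $K=M/2$. Then $K\log q\asymp SL\log(S/L)\asymp H$. Since $r\le2\log(S/L)$ and $\ell\le L/32$, we also have $M\le H\le n$. Hence $a_{K,q}\le1$, and Lemma~\ref{lem:bits}(a) applies.

\emph{Case 2: $\log n>8L\log(S/L)$.} By \eqref{eq:logS}, $S\le n^{1/8}$. Take $K=w^2\ell\le S$ and $q=\lfloor n^{1/8}\rfloor$. Then $K\log q\asymp S\log n\asymp H$ and $M=Kq\le n^{1/4}$. The function $ag_\omega$ is a sum of $3K$ terms $\gamma_i\rho(x_1-t_i)$, with $t_i\in[0,1]$ and
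\[
 |\gamma_i|\le8Ma_{K,q}\le8n^{-1/8}\sqrt{\log n}\le1
\]
for large $n$. In particular $a_{K,q}\le1$, and Lemma~\ref{lem:bits}(b) applies.

In both cases $0\le ag_\omega\le1/2\le F/2$, so $\clip_{F/2}(f_0)+ag_\omega$ is bounded by $F$.

It remains to assemble the network. From the last hidden layer of $f_0$, compute $y=\rho(f_0+F/2)$, and then
\[
 y-\rho(y-F)=\clip_{F/2}(f_0)+F/2\ge0 .
\]
The constants $F/2$ and $F$ are sums of $\lceil F\rceil$ constant units with parameters of magnitude at most $1$. Run this network in parallel with the one for $ag_\omega$, padding the shorter of the two. Add the two values, carry the sum to layer $L$, and subtract $F/2$ in the output.

All padded values are nonnegative, and at most one is carried in each layer. Padding therefore costs at most $L\le S/2$ weights. In total there are at most $S/4+S/8+S/2+\mathrm O(F)$ nonzero parameters. The width is at most $D/2+\mathrm O(F)$, and the sum is formed after at most $L/4+\mathrm O(1)$ layers. For large $C_0$, these are at most $S$, $D$ and $L$, respectively.
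\qed

\end{document}
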